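# Straight-line Motion of Bumps on Two-dimensional Gaussian Continuous Attractors with Slow Suppression

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous attractor neural networks (CANNs) represent a position by a bump of neuronal activity. Short-term synaptic depression (STD) and spike frequency adaptation (SFA) can set this bump in motion. In two dimensions, a bump repelled by its own trail could conceivably go straight, circle or wander. We determine what it does in the Gaussian CANN of Fung and Amari, assuming that the divisive inhibition is fast and below its critical strength, and that STD and SFA are sufficiently slow. One explicit number $m$ measures their combined effect.

For $m$ in a bounded range that stays away from 1, we prove that every solution starting near a single localized bump converges to a static bump or to a bump moving in a straight line. The initial suppression can have any shape, subject to a fixed bound after rescaling. For $m<1$ the bump always stops. For $m>1$ straight motion occurs for an open and dense set of these initial states, with a unique speed and shape.

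We also prove existence and local nonlinear stability of the moving bump for every fixed positive strength of STD or SFA, once the suppression is slow enough. Its limiting speed is obtained exactly and differs from the published projection formulas.

## 1 Introduction

Networks with translation-invariant couplings can hold a continuous family of localized activity profiles (Amari, 1977; Ben-Yishai et al., 1995). In two dimensions such networks are standard models of place cells, and the path of the bump is the path that the network represents (Samsonovich & McNaughton, 1997).

Sustained firing depletes neurotransmitters (Tsodyks & Markram, 1997) and recruits adaptation currents. Both effects suppress the region that the bump has recently occupied, and both can make it move without a stimulus (York & van Rossum, 2009; Fung et al., 2012). Fung and Amari (2015) studied this motion in a two-dimensional CANN. They assumed a constant velocity, truncated an expansion in Hermite functions, and compared the results with simulations. The phase diagrams for STD and SFA were strikingly similar. Related projection methods underlie later work on adaptive CANNs (Mi et al., 2014; Li et al., 2024).

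These calculations leave three questions open. Does the untruncated network have a stable moving bump? Must the bump end up at constant velocity, or can it circle or wander? And why do two different mechanisms act so similarly?

There are rigorous results on traveling pulses in one-dimensional neural fields (Faye, 2013; Faye & Scheel, 2015). In two dimensions, Lu et al. (2011) studied traveling bumps and their collisions. The closest earlier work is that of Park and Ermentrout (2018). For weak and slow SFA on a ring or torus, they formally derived a memory equation for the position of the bump and analyzed the linear stability of its constant-velocity solutions. Our Eq. (8) is an equation of their type. For such equations Vrabel (2026) obtained a condition on traveling speeds, convergence to rest below threshold, and criteria for local attraction of scalar speeds. Kopp and Klapp (2022) observed selection of a constant velocity numerically for Gaussian repulsion with a single delay. None of these results classifies all motions above threshold.

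In this paper we answer the three questions for slow suppression. Theorem 1 constructs a nonlinearly stable moving bump and gives its limiting speed, without assuming that the suppression is weak. Theorem 2, our main result, classifies all solutions that start near a single bump, when the effective strength $m$ is bounded and stays away from the threshold. Both theorems concern the full network, including its rectifications, and hold for all time. The key step is Theorem 3, in which two opposite bounds on the mean square speed force uniform motion.

We first introduce the model and state the results for the network. We then prove Theorem 3 and compare the results with the perturbative predictions. The Appendix contains the proofs of Theorems 1 and 2.

## 2 The Model

We use the rescaled variables of Fung and Amari (2015) and measure $x\in\mathbb R^2$ in units of the coupling range $a$. The membrane potential $u$, global inhibition $B$, adaptation $v$ and fraction of available neurotransmitters $p$ obey

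$$
\begin{aligned}
\tau_s\partial_tu&=-u+J*(pr)-v,&\qquad \tau_B\dot B&=-B+1+\frac{\tilde k}{32\pi}\int u_+^2\,dx,\\
\tau_i\partial_tv&=-v+\gamma u_+,& \tau_d\partial_tp&=1-p-\tilde\beta pr.
\end{aligned}\tag{1}
$$

Here $u_+=\max(u,0)$, $r=u_+^2/B$ and $J(x)=e^{-|x|^2/2}/2\pi$. The strengths $\gamma$ of SFA and $\tilde\beta$ of STD are nonnegative, and either may vanish. Throughout the paper we fix the ratio $\tau_d/\tau_i$ and the parameters

$$0<\tilde k<1,\qquad 0<\theta:=\tau_B/\tau_s<1.$$

Let $g(x)=e^{-|x|^2/4}$, so that $J*g^2=g/2$. Without suppression, Eq. (1) has the stationary solution $u=2B_0g$, $B=B_0$, where $B_0=2(1+\sqrt{1-\tilde k})/\tilde k$. We define

$$
m_1=\gamma\frac{\tau_i}{\tau_s},\qquad m_2=\frac{36}{25}B_0\tilde\beta\frac{\tau_d}{\tau_s},\qquad m=m_1+m_2,\qquad \epsilon=\frac{\tau_s}{\tau_i}\sqrt{1+m}.\tag{2}
$$

*Slow suppression* means that $\epsilon$ is small. As $\tau_s/\tau_i\to0$, this holds when $m$ is fixed. It also holds when $\gamma$ and $\tilde\beta$ are fixed.

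We replace $u$ by $2B_0u$ and $B$ by $B_0B$, put $v=2B_0\epsilon V$ and $p=1-\epsilon P$, and measure time in units of $\tau_s/\epsilon$. With $r=u_+^2/B$ in the new variables,

$$
\begin{aligned}
\epsilon\partial_tu&=-u+2J*(pr)-\epsilon V,&\qquad \epsilon\theta\dot B&=-B+1-\chi+\frac{\chi}{2\pi}\int u_+^2\,dx,\\
\partial_tV&=-\lambda_1V+A_1u_+,& \partial_tP&=-\lambda_2P+\tfrac{25}{9}A_2\,pr,
\end{aligned}\tag{3}
$$

where

$$\chi=1-1/B_0>\tfrac12,\qquad \lambda_1=(1+m)^{-1/2},\qquad \lambda_2=\lambda_1\tau_i/\tau_d,\qquad A_j=m_j\lambda_j^2.$$

The parameter $\mathsf p=(A_1,A_2,\lambda_1,\lambda_2)$ ranges over a bounded set. The closure of this set adds points with $\lambda_1=\lambda_2=0$ and $A_1+A_2>0$, at which we put $m=\infty$. We write $\lambda=\operatorname{diag}(\lambda_1,\lambda_2)$.

## 3 CANNs with STD and SFA

### 3.1 Stationary Solution

Set $V=P=0$ and linearize the first line of Eq. (3) at $(u,B)=(g,1)$. This gives the operator

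$$
\mathcal L(h,b)=\Big(-h+\mathcal Kh-bg,\ \ \theta^{-1}\big(-b+\tfrac{\chi}{\pi}\textstyle\int gh\big)\Big),\qquad \mathcal Kh=4J*(gh).\tag{4}
$$

For a standard Gaussian vector $X$ we have $\mathcal K(g\varphi)(x)=2g(x)\,\mathbb E\,\varphi(x/2+X/\sqrt2)$. By Mehler's formula, $\mathcal K$ has an orthogonal eigenbasis in $L^2(g\,dx)$, consisting of $g$ times Hermite polynomials. The eigenvalue in degree $n$ is $2^{1-n}$ (compare Fung et al., 2010).

The modes of degree one are the translations. Their coefficients are given by

$$\ell(\varphi)=\frac9{4\pi}\int x\,g^2\varphi\,dx\in\mathbb R^2,$$

which satisfies

$$
\ell(g)=0,\qquad \ell(y\cdot\nabla g)=-y,\qquad \ell(\mathcal K\varphi)=\ell(\varphi),\qquad \ell(2J*\varphi)=\frac9{8\pi}\int xg\varphi\,dx.\tag{5}
$$

For $u$ near a translate of $g$, the implicit function theorem gives a locally unique *center* $z$ with $\ell(u(\cdot+z))=0$. The *state* seen from the center is

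$$\xi=(H,Z),\qquad H=(h,b)=\big(u(\cdot+z)-g,\ B-1\big),\qquad Z=(V,P)(\cdot+z).$$

Fix any sufficiently large constant $K$. A state is *admissible* if its fields are continuous and

$$\ell(h)=0,\qquad g+h\le Ke^{-|x|},\qquad V\ge0,\qquad 0\le\epsilon P\le1.$$

Thus the activity is localized and the suppression variables have their physical signs. For a weight $\omega>0$ we write $\|\varphi\|_\omega=\operatorname{ess\,sup}\omega|\varphi|$. The norm of a state is the sum of the norms of its components.

### 3.2 Translational Instability

Suppose that an exactly Gaussian bump has followed a path $z$. Put $Y(t,s)=z(t)-z(t-s)$ and $f_0=(A_1g,\frac{25}9A_2g^2)$. By Eq. (3), its trail is

$$
Z[z](t)=\int_0^\infty e^{-\lambda s}f_0\big(\cdot+Y(t,s)\big)\,ds.\tag{6}
$$

Appendix A shows that, to leading order in $\epsilon$, the velocity is

$$
\dot z=\Lambda Z,\qquad \Lambda(V,P):=-\ell\big(V+\tfrac12gP\big).\tag{7}
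$$

Completing the square gives

$$-\ell\big(g(\cdot+Y)\big)=Ye^{-|Y|^2/6},\qquad -\tfrac12\ell\big(g\cdot g^2(\cdot+Y)\big)=\tfrac9{25}Ye^{-3|Y|^2/10}.$$

Both mechanisms therefore lead to the same type of law:

$$
\dot z(t)=\int_0^\infty G\big(s,|Y(t,s)|^2\big)\,Y(t,s)\,ds,\qquad G=\sum_jG_j,\quad G_j(s,q)=A_je^{-\lambda_js-\kappa_jq},\tag{8}
$$

with $\kappa_1=1/6$ and $\kappa_2=3/10$. As in Vrabel (2026), Eq. (8) can be rewritten as

$$
\dot z(t)=\int_0^\infty W_t(s)\,\dot z(t-s)\,ds,\qquad W_t(s)=\int_s^\infty G\big(\sigma,|Y(t,\sigma)|^2\big)\,d\sigma.\tag{9}
$$

For a bump at rest and $m<\infty$, denote this kernel by $W$. Its Laplace transform is

$$
\widehat W(\mu)=\sum_j\frac{A_j}{\lambda_j(\lambda_j+\mu)},\qquad \widehat W(0)=m.\tag{10}
$$

Taking imaginary parts shows that all roots of $\widehat W=1$ are real. There is no root $\mu\ge0$ if $m<1$. If $m>1$ there is exactly one, and it is positive and simple.

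### 3.3 Moving Solution

A uniform motion $z=\mathbf ct$ with $\mathbf c\ne0$ solves Eq. (8) exactly when $\Gamma(|\mathbf c|^2)=1$, where

$$\Gamma(q)=\int_0^\infty s\,G(s,qs^2)\,ds.$$

For $m>1$, the function $\Gamma$ decreases strictly from $m$ to $0$, so there is a unique speed $c_*>0$ with $\Gamma(c_*^2)=1$. We write $Z_{\mathbf c}$ for the trail of $z=\mathbf ct$.

**Theorem 1.** *Let $m_0>1$, let $\mathbf e$ be a unit vector, and put $\omega(x)=e^{x\cdot\mathbf e/6}$. There are $\epsilon_0,\rho,\nu,C>0$ such that the following holds whenever $m\ge m_0$ and $\epsilon\le\epsilon_0$.*

*(a) Eq. (3) has a bounded solution that moves rigidly with velocity $c\,\mathbf e$. Its state $\xi_{\mathbf e}$ is admissible, and*

$$|c-c_*|+\|\xi_{\mathbf e}-(0,Z_{c_*\mathbf e})\|_\omega\to0\quad\text{as }\epsilon\to0,$$

*uniformly in $(m_1,m_2)$.*

*(b) If $\xi(0)$ is admissible and $\|\xi(0)-\xi_{\mathbf e}\|_\omega\le\rho$, then there are a rotated copy $\xi_{\mathbf e'}$ and a point $z_\infty$ such that, for all $t\ge0$,*

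$$\|\xi(t)-\xi_{\mathbf e'}\|_\omega+|z(t)-z_\infty-ct\,\mathbf e'|\le Ce^{-\nu t}\|\xi(0)-\xi_{\mathbf e}\|_\omega.$$

The weight discounts the wake far behind the bump, a device due to Sattinger (1976). It makes the estimates uniform as $m\to\infty$.

In the original units, the speed is given with relative error $o(1)$ by the positive root $\mathsf c$ of

$$
m_1\Psi\Big(\frac{\mathsf c^2\tau_i^2}{6a^2}\Big)+m_2\Psi\Big(\frac{3\mathsf c^2\tau_d^2}{10a^2}\Big)=1,\qquad \Psi(q)=\int_0^\infty se^{-s-qs^2}ds.\tag{11}
$$

### 3.4 Phase Diagram

We now allow a suppression profile of any shape. For $M>0$, let $\mathcal D$ be the set of bounded, uniformly continuous initial data with

$$\|u-g\|_\infty+|B-1|<\delta_0,\qquad u\le\tfrac12Ke^{-|x|},\qquad V,P\ge0,\qquad \|V\|_\infty,\|P\|_\infty<M.$$

The small constant $\delta_0$ depends only on $\tilde k$, $\theta$ and $K$. We give $\mathcal D$ the topology of the supremum norm. For bounded $m$ and large $M$, it contains the trail of every past path, however tangled.

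**Theorem 2.** *Let $M>0$, and let $I$ be a compact subset of $[0,\infty)\setminus\{1\}$. There is $\epsilon_0>0$ such that, for $m\in I$ and $\epsilon\le\epsilon_0$, Eq. (3) has a radially symmetric static bump, every solution starting in $\mathcal D$ exists for all $t\ge0$, and the following holds.*

*(a) If $m<1$, every such solution converges to the static bump.*

*(b) If $m>1$, every such solution converges to the static bump or to the moving bump $\xi_{\mathbf e}$ of Theorem 1, for some direction $\mathbf e$. The data that lead to a moving bump form an open and dense subset of $\mathcal D$.*

*Convergence means that $\xi(t)$ converges exponentially in the supremum norm, and that $z(t)$, respectively $z(t)-ct\,\mathbf e$, converges exponentially.*

In this class there is thus no circling, meandering or chaotic bump, not even an unstable one.

## 4 Selection of Straight Motion

Theorem 2 rests on the following property of Eq. (8). It holds in any dimension and for any finite number of mechanisms. A solution is *entire* if it solves Eq. (8) for all $t\in\mathbb R$.

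**Theorem 3.** *Consider Eq. (8) in $\mathbb R^d$, with finitely many $A_j\ge0$ and $\lambda_j,\kappa_j>0$, and put $m=\sum_jA_j/\lambda_j^2$. If $m<1$, every entire solution is constant. If $m>1$, then for every nonconstant entire solution there are times $t_n$ and a unit vector $\mathbf e$ such that $z(t_n+t)-z(t_n)\to c_*t\,\mathbf e$ locally uniformly in $t$.*

We use the Paley–Wiener theorems (Gripenberg et al., 1990, Chapter 2). If $\mathcal M\in L^1(0,\infty)$ and $\widehat{\mathcal M}\ne1$ on the imaginary axis, then $y\mapsto y-\mathcal M*y$ has an inverse on $L^\infty(\mathbb R)$ of the form $\varphi\mapsto\varphi+\varrho*\varphi$, with $\varrho\in L^1(\mathbb R)$. If $\widehat{\mathcal M}\neq1$ on the whole closed right half-plane, then the resolvent kernel $\varrho$ is supported in $[0,\infty)$.

**Proof.** The maps $Y\mapsto Ye^{-\kappa_j|Y|^2}$ are bounded and Lipschitz. Hence the velocities of entire solutions are uniformly bounded and uniformly Lipschitz. If $m<1$, Eq. (9) gives $\sup|\dot z|\le m\sup|\dot z|$, so $z$ is constant.

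Let $m>1$ and let $z$ be nonconstant. Let $\Omega$ be the closure of the shifts $z(t_0+\cdot)-z(t_0)$ in $C^1_{\rm loc}$. It is a compact, shift-invariant set of entire solutions. We must find a uniform motion of nonzero speed in $\Omega$.

*Step 1: a path that reaches the edge of its own past.* We claim that there are $\hat z\in\Omega$ and a unit vector $\mathbf n$ such that $\zeta=\mathbf n\cdot\hat z$ satisfies

$$
\zeta(t)\le\zeta(0)\ \text{ for }t\le0,\qquad \zeta\text{ is not constant on }(-\infty,0].\tag{12}
$$

Suppose first that $\Omega$ contains a minimal closed invariant set $\Omega'\ne\{0\}$. Take a path in $\Omega'$ and a direction $\mathbf n$ in which its component $\zeta_0$ is not constant. No path in $\Omega'$ has its $\mathbf n$-component constant on $(-\infty,0]$. Otherwise the backward limits of that path would form a smaller invariant set, on which this component vanishes.

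If $\zeta_0$ is bounded on $[0,\infty)$, choose $t_n\to\infty$ with $\zeta_0(t_n)\to\limsup_{t\to\infty}\zeta_0$. If not, reverse $\mathbf n$ if necessary and choose $t_n\to\infty$ with $\zeta_0(t_n)=\max_{[0,t_n]}\zeta_0$. In both cases, any limit of the shifts by $t_n$ satisfies Eq. (12).

Now suppose that $\{0\}$ is the only minimal set. We argue as in the Butler–McGehee lemma (Freedman & Waltman, 1984). The zero path is a backward limit of $z$. For small $\eta>0$, there are therefore arbitrarily long intervals on which $|\dot z|<\eta$ and at whose right end $|\dot z|=\eta$. A limit of shifts gives a path in $\Omega$ whose velocity $y$ satisfies $|y|\le\eta$ on $(-\infty,0]$ and $|y(0)|=\eta$.

Fix $t_0\le0$, and put $y^-=y\mathbf 1_{t\le t_0}$ and $S=\sup|y^-|$. For $t\le0$ we have $\|W_t-W\|_{L^1}\le C\eta^2$. So $|y^--W*y^-|$ is at most $C\eta^2S$ for $t\le t_0$, and at most $mS$ for $t>t_0$. By Eq. (10), the Paley–Wiener theorem applies and gives

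$$\sup_{t\le t_0-L}|y|\le\Big(C\eta^2(1+\|\varrho\|_{L^1})+m\int_{-\infty}^{-L}|\varrho|\Big)S\le\frac S2$$

for small $\eta$ and large $L$, independent of $t_0$. Thus $y$ decays exponentially as $t\to-\infty$, and the path has a limit there. Some component exceeds its limiting value on $(-\infty,0]$, and so attains its maximum over this half-line. Shifting to the time of that maximum gives Eq. (12).

By Eqs. (8) and (12), $\dot\zeta(0)>0$. At a first positive zero of $\dot\zeta$, the function $\zeta$ would still dominate its whole past, and Eq. (8) would give $\dot\zeta>0$. Hence $\dot\zeta>0$ on $[0,\infty)$.

By compactness, the time averages over $[0,T]$ of the shifts of $\hat z$ converge, along a sequence $T\to\infty$, to an invariant probability measure on $\Omega$. Write $\langle\cdot\rangle$ for its expectation and put $q=\langle|\dot z|^2\rangle$. The Cauchy–Schwarz inequality gives

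$$
\langle|Y(t,s)|^2\rangle\le qs^2.\tag{13}
$$

*Step 2: an upper bound on the speed.* Define

$$E_j(t)=\frac{A_j}{2\kappa_j}\int_{-\infty}^te^{-\lambda_j(t-s)}\Big(1-e^{-\kappa_j|z(t)-z(s)|^2}\Big)ds.$$

Eq. (8) gives $\frac d{dt}\sum_jE_j=|\dot z|^2-\sum_j\lambda_jE_j$. We average this identity, use the concavity of $1-e^{-\kappa_jx}$ and Eq. (13), and integrate by parts:

$$q=\sum_j\lambda_j\langle E_j\rangle\le\sum_j\frac{\lambda_jA_j}{2\kappa_j}\int_0^\infty e^{-\lambda_js}\big(1-e^{-\kappa_jqs^2}\big)ds=q\,\Gamma(q).$$

Since $\Gamma$ is strictly decreasing,

$$
q\le c_*^2.\tag{14}
$$

*Step 3: the opposite bound.* Fix $L>0$. Give the triples $(j,s,\sigma)$ with $0<s<\sigma<L$ the measure $G_j(\sigma,c_*^2\sigma^2)\,ds\,d\sigma$. Its mass $\Gamma_L$ tends to $\Gamma(c_*^2)=1$ as $L\to\infty$. Let $\mathbb E_L$ be the normalized expectation.

For $t\ge L$, the $\mathbf n$-component of the integrand in Eq. (8) is nonnegative along $\hat z$. Dropping the delays longer than $L$ gives

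$$\dot\zeta(t)\ge\Gamma_L\,\mathbb E_L\Big[e^{\kappa_j(c_*^2\sigma^2-|Y(t,\sigma)|^2)}\,\dot\zeta(t-s)\Big].$$

By Jensen's inequality,

$$\log\dot\zeta(t)-\mathbb E_L\log\dot\zeta(t-s)\ \ge\ \log\Gamma_L+\mathbb E_L\big[\kappa_j\big(c_*^2\sigma^2-|Y(t,\sigma)|^2\big)\big].$$

The integral of the left side over $[L,T]$ is $\mathbb E_L\big[\int_{T-s}^T\log\dot\zeta-\int_{L-s}^L\log\dot\zeta\big]$. It is bounded above uniformly in $T$, because $\dot\zeta$ is bounded. We divide by $T$, pass to the invariant measure, and let $L\to\infty$:

$$
\sum_j\kappa_j\int_0^\infty\sigma\,G_j(\sigma,c_*^2\sigma^2)\Big(c_*^2\sigma^2-\langle|Y(t,\sigma)|^2\rangle\Big)d\sigma\le0.\tag{15}
$$

*Step 4: equality.* By Eqs. (13) and (14), the integrand in Eq. (15) is nonnegative, so it vanishes. Hence $q=c_*^2$, and Eq. (13) is an equality for every $s$. Equality in the Cauchy–Schwarz inequality means that almost every path has constant velocity. Since $q>0$, one of these paths has nonzero speed, which must be $c_*$. ∎

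## 5 Discussion

### 5.1 Intrinsic Phases

Theorem 2 establishes the static phase of Fung and Amari (2015) for slow suppression. It also describes the part of their bistable phase where $m$ is bounded. Static and moving bumps coexist there, but the static bump attracts only a nowhere dense subset of $\mathcal D$.

Theorem 1 reaches into their moving phase. For SFA alone, their Gaussian static solution exists only if $(1+\gamma)^2\tilde k\le1$. A stable moving bump exists for every $\gamma>0$ and $0<\tilde k<1$, once $\tau_s/\tau_i$ is small enough.

Eq. (8) explains why STD and SFA look alike. When either acts alone with the same $m$ and the same time constant, the two limiting laws differ only by a change of length scale. The speed under STD is then $\sqrt5/3$ times the speed under SFA.

### 5.2 Accuracy of the Perturbative Predictions

For STD alone, the limiting threshold is $\tilde\beta B_0=\frac{25}{36}\tau_s/\tau_d$. At $\tau_d/\tau_s=50$ this equals $0.0139$. Fung and Amari report a transition at $\tilde\beta B\approx0.0137$.

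For SFA alone, we can use $\Psi(q)=1-6q+O(q^2)$ for small $q$ and $\Psi(q)\sim1/(2q)$ for large $q$. This gives the following values of $(\mathsf c\tau_i/a)^2$.

| | Formula | $m\downarrow1$ | $m\to\infty$ |
|---|---|---|---|
| Exact slow limit | Eq. (11) | $m-1$ | $3m$ |
| Fung & Amari (2015) | $\frac43(m-1)$ | $\frac43(m-1)$ | $\frac43m$ |
| Mi et al. (2014), derived in one dimension | $4(m-\sqrt m)$ | $2(m-1)$ | $4m$ |

The projection formulas have the correct threshold and exponents, but their constants differ from the exact ones.

### 5.3 Limitations

The constant $\epsilon_0$ comes from compactness arguments, so the theorems do not certify a particular ratio such as $\tau_d/\tau_s=50$. A window around $m=1$ is excluded, although it can be made arbitrarily narrow by reducing $\epsilon$. When $m$ is unbounded we prove only local stability. We do not treat several bumps, external stimuli or periodic domains. The proof of Theorem 3 uses the Gaussian form of the kernel, and we make no claim for other couplings.

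## Conclusion

In the two-dimensional Gaussian CANN with fast, subcritical divisive inhibition, slow STD and slow SFA move a bump by the same type of law. For bounded $m$ away from the threshold, a single bump either stops or settles into straight motion. Above the threshold straight motion is generic, and the initial state determines only its direction and offset. Its limiting speed is given by Eq. (11).

## Appendix

A *weight* is a positive function $\omega$ with $\omega(0)=1$ and $\log\omega$ Lipschitz with constant $1/4$. We write $\|\cdot\|$ for $\|\cdot\|_\omega$. A translation by $Y$ has norm at most $e^{|Y|/4}$. Fields are written in the frame of the center, and $D=\partial_t-\dot z\cdot\nabla$ is the time derivative at a fixed neuron. For two solutions $\xi$ and $\xi'$, the symbol $\Delta$ denotes a difference, and $D$ refers to the first solution.

### A Amplitude and Shape Stability

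Put

$$w=u_+^2-g^2-2gh,\qquad n=\frac{w-2bgh+b^2g^2}{B},\qquad S=V+2J*(Pr).$$

Then $r=g^2+2gh-bg^2+n$, and Eq. (3) becomes

$$
\begin{aligned}
\epsilon DH&=\mathcal LH+\mathcal F,&\qquad \mathcal F&=\Big(\epsilon\dot z\cdot\nabla g+2J*n-\epsilon S,\ \ \tfrac{\chi}{2\pi\theta}\textstyle\int w\Big),\\
DZ&=-\lambda Z+f,& f&=\big(A_1u_+,\ \tfrac{25}9A_2pr\big).
\end{aligned}\tag{A.1}
$$

Applying $\ell$ to the equation for $h$ gives

$$
\dot z-\ell(\dot z\cdot\nabla h)=\epsilon^{-1}\ell(2J*n)-\ell(S).\tag{A.2}
$$

The second term on the left is defined by integration by parts and is $O(\|h\||\dot z|)$.

Consider two admissible states with $\|H\|,\|H'\|\le\bar h$ small and $\|Z\|,\|Z'\|\le\bar Z$. They and their convex combinations satisfy

$$
|u_+-g|\le\min\big(\bar he^{|x|/4},Ke^{-|x|}\big)\le(K\bar h)^{1/2}e^{-3|x|/8}.\tag{A.3}
$$

Since $\partial w/\partial h=2(u_+-g)$, it follows that

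$$\|\Delta n\|+\int|\Delta w|\le C\bar h^{1/2}\|\Delta H\|.$$

The Gaussian factor in Eq. (5) gives the better bound $|\ell(2J*\Delta n)|\le C\bar h\|\Delta H\|$. Localization of $u_+$ gives $\|\Delta S\|\le C(\|\Delta Z\|+\bar Z\|\Delta H\|)$. Solving Eq. (A.2), we obtain $\dot z=\Lambda Z+R$, with

$$
|R|\le C\bar h\,(\bar Z+\bar h/\epsilon),\qquad |\Delta R|\le C(\bar Z+\bar h/\epsilon)\|\Delta H\|+C\bar h\|\Delta Z\|.\tag{A.4}
$$

**Lemma A.** *There are $\delta_1,\nu_0,C>0$, depending only on $\tilde k,\theta,K,\omega$, with the following property. A solution with an admissible initial state and $\|H(0)\|\le\delta_1$ exists and remains admissible as long as $\epsilon\|Z\|\le\delta_1$, and*

$$
\|H(t)\|\le Ce^{-\nu_0t/\epsilon}\|H(0)\|+C\epsilon\sup_{[0,t]}\|Z\|.\tag{A.5}
$$

*For two such solutions with $\|\nabla h'\|\le1$, Eq. (A.5) also holds with $H,Z$ replaced by $\Delta H,\Delta Z$.*

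**Proof.** *Existence and admissibility.* Near a time $t_0$, cut off $u_+$ at $2Ke^{-|x-z(t_0)|}$ in the fixed frame. Eq. (3) is then a locally Lipschitz differential equation in the weighted space. It preserves $V\ge0$ and $0\le p\le1$.

For a short time the cut-off activity is at most $3Ke^{-|x|}$ in the moving frame. As in Eq. (A.3), it is also at most $g+\delta$, where $\delta$ is small if $\|H\|$ is small. Its square is therefore at most $2g+3\delta Ke^{-|x|}$. With an absolute constant $C$,

$$2J*(pr)\le C(1+\delta K)e^{-|x|}\le\tfrac12Ke^{-|x|},$$

provided $K$ is large and $\delta$ is small. By Eq. (A.4), $\epsilon|\dot z|\le C(\|H\|^2+\epsilon\|Z\|)\le\frac12$. So $Ke^{-|x|}$ is a supersolution for $u$ in the moving frame, and the cut-off is never active.

*Linear estimate.* Since $\ell(h)=0$, we may replace $\mathcal L$ by $\mathcal L'H=\mathcal LH+(\ell(h)\cdot\nabla g,0)$. This operator is a compact perturbation of $\operatorname{diag}(-1,-1/\theta)$, so its spectrum outside $\{-1,-1/\theta\}$ consists of eigenvalues. Its eigenfunctions lie in $L^2(g\,dx)\times\mathbb C$.

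The Hermite modes of degree one now have eigenvalue $-1$, and those of higher degree have eigenvalues at most $-\frac12$. On the span of $(g,0)$ and $(0,1)$, the matrix is

$$\begin{pmatrix}1&-1\\2\chi/\theta&-1/\theta\end{pmatrix},$$

which has negative trace and positive determinant. Hence $\|e^{L\mathcal L'}\|\le\frac14$ for some $L$.

During a time $\epsilon L$ the center moves by a small vector $Y$. In the fixed frame, the generator is $\mathcal L'$ conjugated by this translation. It differs from $\mathcal L'$ by $O(|Y|)$ in operator norm, because only its Gaussian coefficients are translated. Thus the propagator of $\epsilon DH=\mathcal L'H$ over a time $\epsilon L$ has norm at most $\frac12$. It decays at a rate $2\nu_0/\epsilon$ for some $\nu_0>0$.

*Nonlinear estimate.* We have $\|\mathcal F\|\le C\|H\|^{3/2}+C\epsilon\|Z\|$. Duhamel's formula and Gronwall's inequality give Eq. (A.5) while $H$ is small, and Eq. (A.5) keeps $H$ small if $\delta_1$ is small.

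For a difference, the forcing is $\Delta\mathcal F+(\epsilon\Delta\dot z\cdot\nabla h',0)$. Its norm is at most $C(\bar h^{1/2}+\epsilon\bar Z)\|\Delta H\|+C\epsilon\|\Delta Z\|$, so the same argument applies. ∎

### B Linear Stability of the Limiting Trails

Fix a parameter $\mathsf p_0$ in the closure of the parameter set. Let $\mathbf c=c_*\mathbf e$ with $m>1$, or $\mathbf c=0$ with $m\ne1$. Take a weight such that

$$
\lambda_j+\mathbf c\cdot\nabla\log\omega\ge\nu>0\quad\text{almost everywhere},\qquad j=1,2.\tag{B.1}
$$

Then $\mathcal U(t)X=e^{-\lambda t}X(\cdot+\mathbf ct)$ has norm at most $e^{-\nu t}$. The trail $Z_*=Z_{\mathbf c}$ and all its derivatives have finite norm, and $\Lambda Z_*=\mathbf c$.

Linearizing $DZ=-\lambda Z+f_0$, $\dot z=\Lambda Z$ at $Z_*$ gives the evolution

$$
\mathcal S(t)X=\mathcal U(t)X+\int_0^t\mathcal U(t-s)\big(y(s)\cdot\nabla Z_*\big)ds,\qquad y(t)=\Lambda\mathcal S(t)X.\tag{B.2}
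$$

Applying $\Lambda$ gives the Volterra equation

$$
y=y^0+\mathcal M*y,\qquad y^0(t)=\Lambda\mathcal U(t)X,\qquad \mathcal M(s)=\int_s^\infty\partial_Y\big[G(\sigma,|Y|^2)Y\big]_{Y=\mathbf c\sigma}\,d\sigma.\tag{B.3}
$$

**Lemma B.** *(a) Let $\mathbf c\ne0$, and let $Z^\perp$ be the derivative of $Z_{\mathbf c}$ with respect to the transverse component of $\mathbf c$. Then $\mathcal S(t)\to\mathcal Q=\Pi(\cdot)Z^\perp$ in operator norm. Here $\Pi$ is a bounded functional with $\Pi(Z^\perp)=1$ that vanishes on fields symmetric about the axis of motion.*

*(b) Let $\mathbf c=0$. If $m<1$, then $\mathcal S(t)\to\mathcal Q:=0$ in operator norm. If $m>1$, then $\mathcal S(t)-e^{\mu t}\mathcal Q\to0$ in operator norm, where $\mu>0$ and $\mathcal Q$ is a nonzero projection that vanishes on radial fields.*

**Proof.** (a) The matrix $\mathcal M$ is diagonal in the longitudinal and transverse directions. With $a_j(\sigma)=G_j(\sigma,c_*^2\sigma^2)$, its entries are

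$$\mathcal M_\parallel(s)=\sum_j\int_s^\infty(1-2\kappa_jc_*^2\sigma^2)\,a_j\,d\sigma,\qquad \mathcal M_\perp(s)=\sum_j\int_s^\infty a_j\,d\sigma.$$

Also $\sum_j\int_0^\infty\sigma a_j\,d\sigma=1$.

Put $\operatorname{sinc}x=\sin x/x$ and $\psi(x)=\frac12-(1-\cos x)/x^2\ge0$. Then $(x^2\psi)'=x(1-\operatorname{sinc}x)$. Moreover, $\psi+\operatorname{sinc}>0$. This is clear for $|x|<\pi$. For $|x|>\sqrt8$ it follows from

$$x^2(\psi+\operatorname{sinc})(x)\ge\tfrac12x^2-1-\sqrt{1+x^2}>0.$$

We have $a_j'=-(\lambda_j+2\kappa_jc_*^2\sigma)a_j$. For real $\alpha$, integration by parts therefore gives

$$
\begin{aligned}
1-\operatorname{Re}\widehat{\mathcal M}_\parallel(i\alpha)
&=\sum_j\int_0^\infty\sigma a_j\Big[1-\operatorname{sinc}(\alpha\sigma)+2\kappa_jc_*^2\sigma^2\operatorname{sinc}(\alpha\sigma)\Big]d\sigma\\
&=\sum_j\int_0^\infty\sigma a_j\Big[\lambda_j\sigma\,\psi(\alpha\sigma)+2\kappa_jc_*^2\sigma^2(\psi+\operatorname{sinc})(\alpha\sigma)\Big]d\sigma>0.
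\end{aligned}
$$

Since $\widehat{\mathcal M}_\parallel$ vanishes at infinity, the maximum principle gives $\operatorname{Re}\widehat{\mathcal M}_\parallel<1$ on the closed right half-plane. By the Paley–Wiener theorem, the longitudinal resolvent is integrable. As $|y^0(t)|\le Ce^{-\nu t}\|X\|$, we get $y_\parallel(t)\to0$ uniformly for $\|X\|\le1$.

The kernel $\mathcal M_\perp$ is a bounded, decreasing probability density with a finite mean $\bar s$. By the key renewal theorem, the resolvent of such a density is bounded and tends to $1/\bar s$ (Feller, 1971, Chapter XI). Hence, again uniformly,

$$y_\perp(t)\to\Pi(X):=\frac1{\bar s}\int_0^\infty y^0_\perp(s)\,ds.$$

Since $Z^\perp=\int_0^\infty\mathcal U(s)\partial_\perp Z_*\,ds$, Eq. (B.2) gives $\mathcal S(t)\to\mathcal Q$. For symmetric $X$ we have $y^0_\perp=0$. Finally, $\Lambda Z^\perp$ is the transverse unit vector, because $\int\mathcal M_\perp=1$. So $\mathcal S(t)Z^\perp=Z^\perp$, and $\Pi(Z^\perp)=1$.

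(b) Now the generator of $\mathcal S$ is bounded and is a finite-rank perturbation of $-\lambda$. In the closed right half-plane, its resolvent is singular only at the zeros of $1-\widehat W$, with poles of the same order. These zeros were found after Eq. (10). We take $\mathcal Q$ to be the spectral projection at the positive zero, if there is one. On radial fields $\mathcal S(t)=e^{-\lambda t}$, so $\mathcal Q$ vanishes on them. ∎

### C Comparison of the Network with Its Limit

We keep $\mathsf p_0$, $\mathbf c$ and $\omega$ from Appendix B. Put $\xi_*=(0,Z_*)$ and $N(\xi)=\|\nabla(\xi-\xi_*)\|$. Fix $T>0$. In the next lemma all initial states are admissible, and $o(1)$ tends to zero with $\epsilon+|\mathsf p-\mathsf p_0|+\|\xi(0)-\xi_*\|$, uniformly for $t\le T$.

**Lemma C.**

*(i) $\|\xi(t)-\xi_*\|+\int_0^T|\dot z-\mathbf c|\,dt=o(1)$.*

*(ii) If $N(\xi(0))<\infty$, then $N(\xi(t))\le\big(2e^{-\nu t}+o(1)\big)N(\xi(0))+o(1)$.*

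*(iii) Let $\xi'$ be a second solution, and let $\|\xi'(0)-\xi_*\|+N(\xi'(0))$ tend to zero as well. Then*

$$\sup_{[0,T]}\|\Delta\xi\|+\int_0^T|\Delta\dot z|\,dt\le C_T\|\Delta\xi(0)\|,$$

$$\|\Delta\xi(T)-(0,\mathcal S(T)\Delta Z(0))\|\le\big(2e^{-\nu T}+o(1)\big)\|\Delta\xi(0)\|.$$

**Proof.** (i) Let $X=Z-Z_*$. While $\|X\|\le1$, Lemma A and Eq. (A.4) give $\|H\|+\int_0^T|R|=o(1)$, and

$$
DX=-\lambda X+(\dot z-\mathbf c)\cdot\nabla Z_*+o(1),\qquad \dot z-\mathbf c=\Lambda X+R.\tag{C.1}
$$

The propagator of $D+\lambda$ is $\mathcal U(t,s)X=e^{-\lambda(t-s)}X(\cdot+z(t)-z(s))$, which has norm at most $C_T$. Gronwall's inequality proves (i). It follows that $\|\mathcal U(t,s)\|\le(1+o(1))e^{-\nu(t-s)}$.

(ii) Each neuron obeys a Lipschitz differential equation whose input is smooth in $x$. So local Lipschitz regularity in $x$ is preserved, and we may differentiate almost everywhere. Eq. (A.1) gives $\epsilon D\nabla h=-\nabla h-\epsilon\nabla V+o(1)$, and hence

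$$\|\nabla h(t)\|\le2e^{-t/\epsilon}\|\nabla h(0)\|+2\epsilon\sup\|\nabla X\|+o(1).$$

Next, $|\nabla u_+-\nabla g|\le|\nabla h|+|\nabla g|\mathbf 1_{\{g\le|h|\}}$. The last term has norm $o(1)$, because the set $\{g\le|h|\}$ recedes to infinity as $\|h\|\to0$. Together with $\nabla r=2u_+\nabla u/B$, this gives

$$\|\nabla(f-f_0)\|\le C\|\nabla h\|+C\epsilon\|\nabla X\|+o(1).$$

Differentiating the equation for $X$ and using (i), we obtain

$$\|\nabla X(t)\|\le2e^{-\nu t}\|\nabla X(0)\|+C_T\epsilon\big(\|\nabla h(0)\|+\sup\|\nabla X\|\big)+o(1).$$

Absorbing the supremum proves (ii).

(iii) By (ii), $N(\xi'(t))=o(1)$. With $y=\Lambda\Delta Z$,

$$D\Delta Z=-\lambda\Delta Z+y\cdot\nabla Z_*+\mathcal E,\qquad \mathcal E=\Delta R\cdot\nabla Z'+y\cdot\nabla(Z'-Z_*)+\Delta f.$$

Here $\|\Delta f\|\le C\|\Delta H\|+C\epsilon\|\Delta Z\|$. We insert both estimates of Lemma A into Eq. (A.4). The factor $\bar h/\epsilon$ is at most $o(1)\epsilon^{-1}e^{-\nu_0t/\epsilon}+C$, and therefore

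$$\int_0^T\big(|\Delta R|+\|\mathcal E\|\big)dt\le o(1)\big(\|\Delta H(0)\|+\sup\|\Delta Z\|\big).$$

Gronwall's inequality gives the first claim. Lemma A then gives $\|\Delta H(T)\|=o(1)\|\Delta\xi(0)\|$. Since $Z_*$ is smooth, (i) and Duhamel's formula give

$$\Delta Z(t)=\mathcal U(t,0)\Delta Z(0)+\int_0^t\mathcal U(t-s)\big(y(s)\cdot\nabla Z_*\big)ds+o(1)\|\Delta\xi(0)\|.$$

The functional $\Lambda(\mathcal U(t,0)-\mathcal U(t))$ has norm $o(1)$, as one sees by moving the translation onto the Gaussian kernel of $\Lambda$. So $y$ solves Eq. (B.3) up to an error $o(1)\|\Delta\xi(0)\|$. By Gronwall's inequality, it differs from the exact solution by an error of the same size. Comparison with Eq. (B.2) completes the proof, because $\|\mathcal U(T,0)-\mathcal U(T)\|\le2e^{-\nu T}+o(1)$. ∎

We extend $\mathcal Q$ and $\Pi$ to states by ignoring $H$, and put $\eta=1/(8+8\|\mathcal Q\|)$. Let $\Phi_t$ be the evolution of states. We choose $T$ large, then $\rho$ small, and then $(\epsilon,\mathsf p)$ close to $(0,\mathsf p_0)$. By Lemmas B and C, the map $F=\Phi_T$ satisfies

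$$
\|F\xi-F\xi'-\beta\,\mathcal Q(\xi-\xi')\|\le\eta\|\xi-\xi'\|\tag{C.2}
$$

for admissible $\xi,\xi'$ within distance $\rho$ of $\xi_*$, with $N(\xi')\le\rho$. Here $\beta=e^{\mu T}\ge3$ if $\mathbf c=0$ and $m>1$, and $\beta=1$ otherwise. We also have

$$
N(F\xi)\le\tfrac12N(\xi)+o(1).\tag{C.3}
$$

### D Existence and Stability of Bumps: Proof of Theorem 1

By compactness, it suffices to treat sequences with $\epsilon\to0$ and $\mathsf p\to\mathsf p_0$. The stability proved below gives local uniqueness up to rotation, so the bump does not depend on the sequence.

*Existence.* We treat the static and moving cases together. Call a state symmetric if it is radial (for $\mathbf c=0$) or symmetric about the axis of motion (for $\mathbf c\ne0$).

Consider the symmetric admissible states with $\|\xi-\xi_*\|\le\rho'$ and $N(\xi)\le\rho$, where $\rho'\le\rho$. They form a complete metric space. On it $F$ is an $\eta$-contraction by Eq. (C.2), since $\mathcal Q$ vanishes on symmetric fields. For small $\rho'$, the map $F$ preserves this space, by Eq. (C.3) and because $\|F\xi_*-\xi_*\|=o(1)$. Its fixed point $\hat\xi$ satisfies

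$$
\|\hat\xi-\xi_*\|+N(\hat\xi)=o(1).\tag{D.1}
$$

For $0\le s\le T$, the state $\Phi_s\hat\xi$ is another symmetric fixed point near $\xi_*$. By Eq. (C.2), it equals $\hat\xi$. So $\hat\xi$ is a steady state with constant velocity $\mathbf c+o(1)$. By symmetry, this velocity is zero in the static case and parallel to $\mathbf e$ in the moving case. Integrating Eq. (3) from $t=-\infty$ and using $u_+\le Ke^{-|x|}$ shows that the fields are bounded.

In the moving case we carry out this construction with the weight $\omega^+=e^{x\cdot\mathbf e/6+|x|/12}$, which satisfies Eq. (B.1) even when $\lambda=0$. If $m<\infty$ at $\mathsf p_0$, we use $\max(1,\omega^+)$ instead. Both weights dominate $e^{x\cdot\mathbf e'/6}$ for $|\mathbf e'-\mathbf e|\le\frac12$. This proves (a).

*Stability.* We now use Eq. (C.2) with the weight $e^{x\cdot\mathbf e/6}$. If $m<\infty$ at $\mathsf p_0$, the argument applies equally to the weight $1$.

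Let $\hat\xi_\phi$ be $\hat\xi$ rotated by an angle $|\phi|\le\phi_0$. For small fixed $\phi_0$, Eq. (D.1) in the stronger weight shows that $\|\hat\xi_\phi-\xi_*\|+N(\hat\xi_\phi)\le\rho$. It also shows that

$$\Pi(\hat\xi_\phi-\xi_*)=c_*\phi+O(\phi^2)+o(1).$$

The left side is continuous in $\phi$ by dominated convergence. Hence there is $\rho_1\in(0,\rho]$, independent of $\epsilon$, such that every admissible $\xi$ within $\rho_1$ of $\xi_*$ has an angle $\phi$ with $\mathcal Q(\xi-\hat\xi_\phi)=0$. Choose one and put $d(\xi)=\|\xi-\hat\xi_\phi\|$.

For two rotated bumps, Eq. (C.2) gives $\|\hat\xi_\phi-\hat\xi_{\phi'}\|\le2\|\mathcal Q(\hat\xi_\phi-\hat\xi_{\phi'})\|$. Therefore

$$d(\xi)\le(1+2\|\mathcal Q\|)\,\|\xi-\hat\xi_{\phi'}\|\qquad\text{for all }|\phi'|\le\phi_0.$$

Eq. (C.2) also gives $\|F\xi-\hat\xi_\phi\|\le\eta\,d(\xi)$. So, as long as the iterates remain within $\rho_1$ of $\xi_*$,

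$$\|F\xi-\xi\|\le2d(\xi),\qquad d(F\xi)\le\tfrac14d(\xi).$$

Their total displacement is thus at most $C\|\xi(0)-\hat\xi\|$. If $\xi(0)$ lies in a smaller ball around $\xi_*$, of radius $\rho_2$ independent of $\epsilon$, they remain within $\rho_1$ and converge geometrically to a rotated bump. Lemma C(iii) extends the estimate to intermediate times and to the position. This proves (b). ∎

### E Global Behavior: Proof of Theorem 2

We use the weight $1$. By compactness, we may again take $(\epsilon,\mathsf p)$ near $(0,\mathsf p_0)$, where now $\lambda_1,\lambda_2>0$. The static bump was constructed in Appendix D.

*Global bounds.* For small $\delta_0$ and $\epsilon$, every datum in $\mathcal D$ has a center $z(0)=O(\delta_0)$ and an admissible state with $\|H(0)\|\le\delta_1$. While Lemma A applies, $f$ is bounded, so $\|Z\|$ is bounded independently of $\epsilon$ and $t$. Lemma A therefore applies for all time, and $\|H\|+|R|=O(\epsilon)$ for $t\ge1$.

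*Limits at late times.* Take solutions with $\epsilon_n\to0$ and $\mathsf p_n\to\mathsf p_0$, and times $t_n\to\infty$. The velocities are bounded for $t\ge1$. So along a subsequence, $z_n(t_n+\cdot)-z_n(t_n)$ converges locally uniformly to a path $z$. Integrating the equation for $Z$ in Eq. (A.1) gives

$$
\xi_n(t_n+t)\to\big(0,Z[z](t)\big)\quad\text{in the supremum norm, for each }t.\tag{E.1}
$$

Since $\dot z_n=\Lambda Z_n+R_n$, the path $z$ is an entire solution of Eq. (8).

*A dichotomy.* For $m>1$, call a solution *captured* if at some time its distance from some $(0,Z_{c_*\mathbf e})$ is less than $\rho_2$. By Appendix D, a captured solution converges exponentially to a moving bump. For $m<1$, no solution is called captured.

Now let $\xi_*$, $\rho$, $F$ and $\mathcal Q$ refer to $\mathbf c=0$. We claim that there is $T_0$ such that, for $(\epsilon,\mathsf p)$ near $(0,\mathsf p_0)$, every uncaptured solution satisfies

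$$
\|\xi(t)-\xi_*\|\le\rho\qquad\text{for all }t\ge T_0.\tag{E.2}
$$

Otherwise we obtain sequences as above, with uncaptured solutions and $\|\xi_n(t_n)-\xi_*\|>\rho$. By Eq. (E.1), the limiting path is not constant. For $m<1$ this contradicts Theorem 3. For $m>1$, Theorem 3 gives $t$ and $\mathbf e$ with $\|Z[z](t)-Z_{c_*\mathbf e}\|<\rho_2$. By Eq. (E.1), the solutions are then captured for large $n$, which is again a contradiction.

*Uncaptured solutions stop.* Consider two orbits of $F$ to which Eq. (C.2) applies at every step. Let $d_n$ be their difference, and put $x_n=\|\mathcal Qd_n\|$ and $y_n=\|(1-\mathcal Q)d_n\|$. Then

$$x_{n+1}\ge3x_n-\tfrac18(x_n+y_n),\qquad y_{n+1}\le\tfrac18(x_n+y_n).$$

For $m<1$ we simply have $x_n=0$. If $x_n>y_n$ for some $n$, this inequality persists and $x_n$ at least doubles at each step. That is impossible for bounded orbits. Hence

$$
x_n\le y_n\quad\text{and}\quad y_{n+1}\le\tfrac14y_n\qquad\text{for all }n.\tag{E.3}
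$$

We apply this to an uncaptured solution and the static bump. Together with Lemma C(iii), it gives exponential convergence of the state and the position. This proves (a) and the first statement of (b).

*Capture is generic.* Let $m>1$. Solutions depend continuously on their data over finite times, so the captured data form an open subset of $\mathcal D$.

To prove density, take any datum in $\mathcal D$. Replace $(u,V,P)$ by a close Lipschitz approximation of $(u-\delta,V+\delta,P+\delta)$, with $\delta>0$ small. A whole ball around the new datum lies in $\mathcal D$. If its solution $\xi'$ is captured, we are done. Otherwise $\xi'$ converges to the static bump. Iterating Eq. (C.3), we find $t_1\ge T_0$ such that $N(\xi'(t_1+nT))\le\rho$ for all $n\ge0$.

Initially $u\le-\delta/2$ outside a bounded set, and the recurrent input decays at infinity. So on $[0,t_1]$ the field $u$ stays below a negative constant outside a fixed ball. Near this orbit, Eq. (3) is therefore a Lipschitz differential equation in the space of bounded, uniformly continuous fields. Its time-$t_1$ map is a local homeomorphism.

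The range of $\mathcal Q$ consists of derivatives of Gaussians. We can thus change the datum by an arbitrarily small amount so that the state at time $t_1$ changes by a nonzero element of this range. The two orbits then have $x_0>y_0=0$. If the changed solution were uncaptured, Eq. (E.2) would make Eq. (E.3) applicable, which is a contradiction. So it is captured. ∎
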